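\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fam}{\mathfrak{G}}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Optimal Size-Independent Synchronization Rate of Boundary-Actuated Semilinear Systems with Dead Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a network of identical boundary-actuated semilinear systems can be synchronized. The agents exchange only their outputs, the controls must decay with the disagreement, and the overshoot may not depend on the network. The agents are globally Lipschitz, observable in finite time, and have a dead time $\tau>0$, right after which the output reveals the input. For every family of directed graphs of unbounded diameter, the supremum of the exponential rates over all causal Borel protocols, nonlinear and time-varying ones included, is shown to be $\min\{\sigma,\gamma/\tau-\omega\}$. Here $\omega$ is the incremental growth rate of one agent, $\sigma$ is its best tracking rate, and $\gamma$ depends on the graphs alone. The assumptions hold for semilinear hyperbolic systems with positive speeds and globally Lipschitz source whose outflow is measured and whose fastest characteristic is actuated. If $\sigma>0$, the connected undirected networks of Laplacian eigenratio at most $\kappa$ are uniformly synchronizable if and only if $e^{\omega\tau}<(\sqrt\kappa+1)/(\sqrt\kappa-1)$. Likewise, some family of arbitrarily large undirected networks of degree at most $\Delta$, with $\Delta\ge3$, is uniformly synchronizable if and only if $\Delta>1+e^{2\omega\tau}$.
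\end{abstract}

\section{Introduction}
Synchronization over a communication graph is a contest between the agents, which amplify their disagreement, and the network, which averages it out. For linear discrete-time agents with one input and a common static gain, You and Xie \cite{YX} found the exact outcome. Apart from controllability, the moduli of the unstable eigenvalues must have a product below $(\kappa+1)/(\kappa-1)$, where $\kappa$ is the Laplacian eigenratio. Dynamic filters relax this condition \cite{GML}, and gain-margin methods extend the analysis to input delays \cite{QQC}. These results concern finite-dimensional linear agents and linear time-invariant protocols. For chaotic units with a prescribed, strongly delayed coupling, local criteria that compare instability and delay with the spectrum of the graph are given in \cite{FYDS,EHKK}.

Less is known for partial differential equations (PDEs) coupled through their boundaries. Ferrante, Casadei and Prieur \cite{FCP} obtained operator inequalities under which a static diffusive coupling synchronizes semilinear boundary-actuated systems, and reduced them to matrix inequalities in the hyperbolic case. They point out the resemblance to \cite{YX}, and also that their conditions are only sufficient. Sufficient conditions for wave and parabolic agents appear in \cite{AOP,KFCCP}. Xia and Scardovi \cite{XS} decide whether a \emph{given} linear interconnection of linear infinite-dimensional systems synchronizes, and Li and Lu \cite{LL} study synchronization of linear hyperbolic systems by open-loop boundary controls. When a test such as that of \cite{FCP} fails, these works do not tell whether a better protocol would succeed.

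We answer this question for globally Lipschitz agents that are observable in finite time and have a sharp dead time $\tau>0$ (Assumptions~\ref{as:wp} and~\ref{as:io}). We require two properties that the design of \cite{FCP} has: the controls vanish with the disagreement, and the constants do not depend on the size of the network. On any family $\Fam$ of directed graphs of unbounded diameter, the optimal rate over all causal Borel protocols is then
\[
\alpha^\star(\Fam)=\min\Big\{\sigma,\ \frac{\gamma(\Fam)}{\tau}-\omega\Big\}.
\]
The numbers $\sigma$, $\omega$, $\tau$ belong to one isolated agent, and $\gamma$ is defined by finite-dimensional matrix inequalities on the graphs. Each hop of information takes time $\tau$, during which the agents amplify the disagreement by $e^{\omega\tau}$ and the network reduces it at best by $e^{-\gamma}$. Our contribution has three parts: i) an upper bound valid for nonlinear, discontinuous and graph-dependent protocols; ii) a matching protocol that needs no communication other than the plant outputs; iii) a verification of the assumptions for the hyperbolic systems of \cite{FCP} when the fastest characteristic is actuated, with no smallness or sector condition on the nonlinearity. Exact eigenratio and degree thresholds follow.

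Several ideas are borrowed. The upper bound adapts the Gaussian and minimax arguments for static teams \cite{Rad,GBR,Gat} to a nonlinear synchronous motion. The protocol combines local reference models \cite{WSA} with signaling through the plant, an old device of decentralized control \cite{Wit}. The definition of $\gamma$ is a multi-hop version of the fastest averaging problem \cite{XB}. The constant $(\sqrt\kappa+1)/(\sqrt\kappa-1)$ comes from Chebyshev-accelerated gossip; see \cite{SBBLM}, where graph distances also give lower bounds that are sharp up to constant factors.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} proves the formula and derives the thresholds. Hyperbolic systems are treated in Section~\ref{sec:hyp}, and Section~\ref{sec:ex} revisits the example of \cite{FCP}.

\section{Basic Notions and Problem Statement}\label{sec:pre}
\subsubsection{Notation}
We write $|\cdot|$ for Hilbert space norms, $\|\cdot\|$ for operator norms, and $\|u\|_{(s,t)}$ for the $\Lt$ norm of a signal on $(s,t)$. The state space $\X$ is a separable real Hilbert space. Bold letters denote $n$-tuples, such as $\bx=(x_1,\dots,x_n)\in\X^n$, with $|\bx|^2=\sum_i|x_i|^2$ and mean $\bar x$. A matrix $W\in\R^{n\times n}$ acts on $\X^n$ as $W\otimes I_\X$, which has the same norm as $W$. Maps defined on $\X$ act on $\X^n$ componentwise. The all-ones vector is $\one$, and $\Pi\coloneqq I-\frac1n\one\one^\top$. The synchronization set is $\Sy\coloneqq\{\bx\colon x_1=\dots=x_n\}$, so that $d(\bx,\Sy)=|\Pi\bx|$.

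\subsubsection{Graph theory}
Let $\G$ be a directed graph on $\{1,\dots,n\}$, $n\ge2$. The set $N_i$ consists of $i$ and the nodes from which $i$ receives information. Put $N_i^0\coloneqq\{i\}$ and $N_i^{k+1}\coloneqq\bigcup_{j\in N_i}N_j^k$. A family $\Fam$ of graphs has \emph{unbounded diameter} if, for every $k$, some $\G\in\Fam$ has nodes $i,j$ with $j\notin N_i^k$. Let
\[
\mathcal W_k(\G)\coloneqq\{W\in\R^{n\times n}\colon W\one=\one,\ W_{ij}=0\text{ for }j\notin N_i^k\}.
\]

\begin{definition}
A pair $(k,\rho)$, with $k\ge1$ an integer and $\rho>0$, is \emph{feasible} for $\Fam$ if there is a constant $c_W$ such that every $\G\in\Fam$ admits $W\in\mathcal W_k(\G)$ with
\begin{equation}\label{eq:feas}
\|\Pi W\|\le\rho,\qquad\|W\|\le c_W.
\end{equation}
The \emph{averaging exponent} $\gamma(\Fam)$ is the supremum of $-\frac1k\ln\rho$ over all feasible pairs.\hfill$\circ$
\end{definition}

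Conditions \eqref{eq:feas} are linear matrix inequalities in $W$. The choice $W=I$ shows that $\gamma\in[0,\infty]$. Since $\Pi W=\Pi W\Pi$, taking powers of $W$ gives
\begin{equation}\label{eq:pow}
(k,\rho)\text{ feasible}\ \Longrightarrow\ (mk,\rho^m)\text{ feasible for all integers }m\ge1.
\end{equation}
For a connected undirected graph with positive edge weights, $L$ is the Laplacian and $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ are its eigenvalues. For $\kappa>1$, $\Fam_\kappa$ is the family of all such graphs with $\lambda_n/\lambda_2\le\kappa$.

\subsubsection{Abstract dynamical systems}
As in \cite{FCP}, each agent is a boundary control system
\begin{equation}\label{eq:agent}
\dot x_i=\mathfrak Ax_i+\mathfrak Ef(\mathfrak Qx_i),\qquad\mathfrak Bx_i=Bu_i,\qquad y_i=\mathfrak Cx_i,
\end{equation}
with state in $\X$, input in $\R^{n_u}$ and output in $\R^{n_y}$. We use only the following properties of its solutions.

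\begin{assumption}\label{as:wp}
Each initial state $a\in\X$ and input $u\in\Lt^{\rm loc}$ determine a continuous trajectory $\varphi(\cdot,a,u)$ and an output $\psi(a,u)\in\Lt^{\rm loc}$ on $[0,\infty)$. The system is causal and time invariant, so a solution can be restarted from its current state. For every $T>0$ there is $M_T>0$ such that, for all $t\in[0,T]$ and all $a,b,u,v$,
\begin{equation}\label{eq:lip}
|\varphi(t,a,u)-\varphi(t,b,v)|+\|\psi(a,u)-\psi(b,v)\|_{(0,T)}\le M_T\big(|a-b|+\|u-v\|_{(0,T)}\big).
\end{equation}
\hfill$\circ$
\end{assumption}

Each of the two bounds in \eqref{eq:lip} also holds for $n$-tuples, with the same constant. Write $\Phi_t\coloneqq\varphi(t,\cdot,0)$ for the uncontrolled flow.

\begin{assumption}\label{as:io}
There exist $T_o>0$ and $\tau>0$ with the following properties.
\begin{itemize}
\item[(i)] \emph{Observability.} There is a Borel map $\mathcal O$ such that $\Phi_{T_o}(a)=\mathcal O(\psi(a,0)|_{(0,T_o)})$ for all $a$.
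\item[(ii)] \emph{Dead time.} The restriction $\psi(a,u)|_{(0,\tau)}$ does not depend on $u$.
\item[(iii)] \emph{Sharpness of the dead time.} For every $\theta>\tau$ there is a bounded linear map $\mathfrak J\colon\ell_2\to\Lt((0,\theta);\R^{n_u})$ such that $\mu\mapsto\psi(a,u+\mathfrak J\mu)|_{(0,\theta)}$ is injective for all $a$ and $u$.\hfill$\circ$
\end{itemize}
\end{assumption}

Let $\Lambda(t)$ be the Lipschitz constant of $\Phi_t$. It is submultiplicative and locally bounded, so the \emph{incremental growth rate}
\begin{equation}\label{eq:omega}
\omega\coloneqq\lim_{t\to\infty}\frac{\ln\Lambda(t)}t=\inf_{t>0}\frac{\ln\Lambda(t)}t\in[-\infty,\infty)
\end{equation}
is well defined. For linear agents it is the growth bound of the semigroup. The \emph{tracking rate} $\sigma$ is the supremum of the $s\in\R$ for which there is $C_s>0$ with the following property: for all $a,b\in\X$, some input $u$ gives
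\begin{equation}\label{eq:track}
|\varphi(t,b,u)-\Phi_t(a)|+\|u\|_{(t,t+1)}\le C_se^{-st}|a-b|\qquad\forall t\ge0.
\end{equation}
Taking $u=0$ shows that $\sigma\ge-\omega$. For linear agents, $\sigma>0$ is open-loop exponential stabilizability.

\subsubsection{Protocols}
A \emph{protocol} on $\G$ is a collection of laws $u_i=\mathcal K_i((y_j)_{j\in N_i})$. Each $\mathcal K_i$ is a Borel map between $\Lt^{\rm loc}$ spaces and is causal: for every $t$, its value on $(0,t)$ depends only on its argument on $(0,t)$. The laws may depend on $i$ and on the whole graph.

\begin{definition}
A rate $\alpha\in\R$ is \emph{attainable} on $\Fam$ if there is $C>0$ such that every $\G\in\Fam$ admits a protocol with
\begin{equation}\label{eq:sync}
d(\bx(t),\Sy)+\|\bu\|_{(t,t+1)}\le Ce^{-\alpha t}d(\bx(0),\Sy)\qquad\forall t\ge0,\ \forall\bx(0)\in\X^n.
\end{equation}
The supremum of the attainable rates is $\alpha^\star(\Fam)$. The family is \emph{uniformly synchronizable} if $\alpha^\star(\Fam)>0$.\hfill$\circ$
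\end{definition}

The control term in \eqref{eq:sync} forces $\bu=0$ on $\Sy$, so every free motion remains a synchronous solution. Without it, the agents could ignore one another and track a preassigned trajectory. For the static law $\bu=(L\otimes K)\mathbf y$ of \cite{FCP}, with $\|L\|$ bounded over the family, this term imposes nothing new. Indeed, Assumption~\ref{as:io}(ii) and \eqref{eq:lip} give $\|\Pi\mathbf y\|_{(t,t+\tau)}\le M_\tau d(\bx(t),\Sy)$.

\begin{lemma}\label{lem:cone}
Under Assumptions~\ref{as:wp} and~\ref{as:io}(ii), every protocol yields a unique closed-loop solution. For each $k$, the input $u_i$ on $(0,k\tau)$ and the state $x_i$ on $[0,k\tau]$ are Borel functions of $(x_j(0))_{j\in N_i^k}$ alone.
\end{lemma}
\begin{IEEEproof}
We construct the solution by induction on $k$, the case $k=0$ being trivial. By the dead time, $y_j$ on $(0,(k+1)\tau)$ is a continuous function of $x_j(0)$ and $u_j|_{(0,k\tau)}$. It is therefore a Borel function of the initial states in $N_j^k$. Causality of $\mathcal K_i$ then determines $u_i$, and hence $x_i$, up to time $(k+1)\tau$ from the initial states in $N_i^{k+1}$.
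\end{IEEEproof}

\section{Optimal Synchronization of Abstract Systems with Boundary Inputs}\label{sec:main}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:wp} and~\ref{as:io} hold, and let $\Fam$ be a family of directed graphs of unbounded diameter. Then
\begin{equation}\label{eq:main}
\alpha^\star(\Fam)=\min\Big\{\sigma,\ \frac{\gamma(\Fam)}\tau-\omega\Big\}.
\end{equation}
In particular, $\Fam$ is uniformly synchronizable if and only if $\sigma>0$ and $\omega\tau<\gamma(\Fam)$.
\end{theorem}

The two inequalities in \eqref{eq:main} are Propositions~\ref{pr:upper} and~\ref{pr:lower} below.

\subsection{Necessary conditions}
A protocol need not be continuous, so the closed loop cannot be linearized by differentiation. The next lemma, proved in the Appendix, provides a substitute.

\begin{lemma}\label{lem:lin}
Fix a graph $\G$, an integer $k$, and a matrix $A$ with $n$ columns and trivial kernel. Let $g\colon\R^n\to\R^n$ be Borel, with $g_i(\xi)$ depending only on $(\xi_j)_{j\in N_i^k}$. Let $g_0\colon\R\to\R$ be Lipschitz and differentiable at $0$, with $g_0(0)=0$ and $g_0'(0)=\beta>0$. If
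\begin{equation}\label{eq:linhyp}
|A(g(\xi)-g_0(\bar\xi)\one)|\le|\Pi\xi|\qquad\forall\xi\in\R^n,
\end{equation}
then some $W\in\mathcal W_k(\G)$ satisfies $\|AW\Pi\|\le1/\beta$.
\end{lemma}

\begin{proposition}\label{pr:upper}
Let Assumptions~\ref{as:wp} and~\ref{as:io}(ii) hold, and let $\alpha$ be attainable on $\Fam$ with constant $C$.
\begin{itemize}
\item[(a)] If $\omega>-\infty$, then $(k,3Ce^{-(\alpha+\omega)k\tau})$ is feasible for every $k\ge1$. Consequently $\alpha\le\gamma(\Fam)/\tau-\omega$.
\item[(b)] If $\Fam$ has unbounded diameter, then $\alpha\le\sigma$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
(a) Put $t\coloneqq k\tau$ and $\rho_0\coloneqq Ce^{-\alpha t}$. Fix $\G\in\Fam$ and let $F\colon\bx(0)\mapsto\bx(t)$ be its closed-loop map. By \eqref{eq:sync}, $\|\bu\|_{(0,t)}$ is at most a constant times $|\Pi\bx(0)|$. Comparing with the uncontrolled solution issued from the mean, \eqref{eq:sync} and \eqref{eq:lip} give
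\begin{equation}\label{eq:F}
|\Pi F(\bx)|\le\rho_0|\Pi\bx|,\qquad|F(\bx)-\one\otimes\Phi_t(\bar x)|\le M|\Pi\bx|,
\end{equation}
where $M>0$ does not depend on $\G$.

We restrict $F$ to a line along which $\Phi_t$ is nearly most expanding. By \eqref{eq:omega}, $\Lambda(t)\ge e^{\omega t}>0$. Choose $a_0\ne a_1$ with $|\Phi_t(a_1)-\Phi_t(a_0)|>\frac12\Lambda(t)|a_1-a_0|$. Let $e$ and $e'$ be the unit vectors along $a_1-a_0$ and $\Phi_t(a_1)-\Phi_t(a_0)$. The Lipschitz function $c\mapsto\langle e',\Phi_t(a_0+ce)\rangle$ has mean slope above $\frac12\Lambda(t)$ on $[0,|a_1-a_0|]$. Hence it has a derivative $\beta\ge\frac12e^{\omega t}$ at some point $c_0$. With $a\coloneqq a_0+c_0e$, define
\[
g_0(c)\coloneqq\langle e',\Phi_t(a+ce)-\Phi_t(a)\rangle,\qquad
g_i(\xi)\coloneqq\langle e',F_i(a+\xi_1e,\dots,a+\xi_ne)-\Phi_t(a)\rangle.
\]
By Lemma~\ref{lem:cone}, $g_i$ is Borel and depends only on the coordinates in $N_i^k$. By \eqref{eq:F}, condition \eqref{eq:linhyp} holds with
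\[
A\coloneqq\frac1{\sqrt2}\begin{bmatrix}\Pi/\rho_0\\ I/M\end{bmatrix}.
\]
Lemma~\ref{lem:lin} gives $W\in\mathcal W_k(\G)$ such that
\[
\|\Pi W\|=\|\Pi W\Pi\|\le\frac{\sqrt2\rho_0}\beta\le3Ce^{-(\alpha+\omega)t},\qquad
\|W\|\le1+\|W\Pi\|\le1+3Me^{-\omega t}.
\]
Both bounds are independent of $\G$, which proves feasibility. Letting $k\to\infty$ gives $\gamma\ge(\alpha+\omega)\tau$.

(b) Let $s<\alpha$, and choose $T=k\tau\ge1$ with $\sqrt2Ce^{-\alpha T}\le e^{-sT}$. Take $\G\in\Fam$ and nodes $i,j$ with $j\notin N_i^k$. Given $a,b\in\X$, start agent $j$ at $b$ and all other agents at $a$. Up to time $T$, agent $i$ behaves as if all agents had started at $a$, by Lemma~\ref{lem:cone}. Thus $x_i(t)=\Phi_t(a)$ on $[0,T]$. Since $|x_j-x_i|\le\sqrt2\,d(\bx,\Sy)$ and $d(\bx(0),\Sy)\le|a-b|$,
\[
|\varphi(t,b,u_j)-\Phi_t(a)|+\|u_j\|_{(t,t+1)}\le\sqrt2Ce^{-\alpha t}|a-b|\qquad\forall t\in[0,T].
\]
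The error at time $T$ is at most $e^{-sT}|a-b|$. Repeating the construction from the states reached at $T,2T,\dots$ and concatenating the inputs gives \eqref{eq:track}. Hence $s\le\sigma$.
\end{IEEEproof}

\subsection{Design of a matching protocol}
Each agent keeps a reference state, which its plant tracks. To average the references, the agents superimpose small messages on the tracking inputs, and their neighbors read these messages from the outputs.

\begin{proposition}\label{pr:lower}
Under Assumptions~\ref{as:wp} and~\ref{as:io}, on any family $\Fam$, every $\alpha<\min\{\sigma,\gamma(\Fam)/\tau-\omega\}$ is attainable.
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: Parameters.} Choose $s\in(\alpha,\sigma)$, $\omega'>\omega$, $\theta>\tau$, and a feasible pair $(k,\rho)$ such that $\gamma'\coloneqq-\frac1k\ln\rho$ satisfies $\gamma'/\theta-\omega'>\alpha$. Put
\[
T\coloneqq k\theta+T_o,\qquad C_1\coloneqq2C_sM_\theta M_{T_o}e^{s(\theta+T_o)}.
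\]
By \eqref{eq:pow}, $k$ can be made arbitrarily large without changing $\gamma'$. Since $\Lambda(T)=O(e^{\omega'T})$ and $\rho=e^{-\gamma'(T-T_o)/\theta}$, we may assume that $k\ge2$ and
\begin{equation}\label{eq:choice}
\Lambda(T)\rho\le\tfrac12e^{-\alpha T},\qquad C_1e^{-sT}\le\tfrac14e^{-\alpha T}.
\end{equation}
Fix $\G\in\Fam$ and $W\in\mathcal W_k(\G)$ as in \eqref{eq:feas}. Let $\mathfrak J$ be given by Assumption~\ref{as:io}(iii), and choose $\delta>0$ with
\begin{equation}\label{eq:delta}
M_T\,\delta\,\|\mathfrak J\|\sqrt{2nk}\le\tfrac14e^{-\alpha T}.
\end{equation}

\emph{Step 2: Decoding and tracking maps.} On the interval $(0,\theta)$, the map $(a,u,\mu)\mapsto(a,u,\psi(a,u+\mathfrak J\mu))$ is a continuous injection between separable Hilbert spaces. By the Lusin--Souslin theorem \cite[Cor.~15.2]{Kec}, it has a Borel image and a Borel inverse. Extending by zero, we get an everywhere defined Borel map $\mathcal D$ with
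\[
\mathcal D\big(a,u,\psi(a,u+\mathfrak J\mu)|_{(0,\theta)}\big)=\mu.
\]

Next we select tracking inputs measurably. For a fixed input $u$, consider the pairs $(a,b)$ such that
\[
\sup_{0\le t\le T}e^{st}\big(|\varphi(t,b,u)-\Phi_t(a)|+\|u\|_{(t,t+1)}\big)<2C_s|a-b|.
\]
They form an open set by \eqref{eq:lip}, and these sets cover $\{a\ne b\}$ by \eqref{eq:track}. Take a countable subcover. Let $\mathcal U(a,b)$ be the input of the first set that contains $(a,b)$, and put $\mathcal U(a,a)\coloneqq0$. Then $\mathcal U$ is Borel.

For $z,x\in\X$, define the \emph{nominal input} $u^\circ(z,x)$ on $(0,T)$ to be $\mathcal U(\Phi_\theta(z),\Phi_\theta(x))(\cdot-\theta)$ on $(\theta,k\theta)$, and zero elsewhere. Applying \eqref{eq:lip} on the first and last subintervals gives
\begin{equation}\label{eq:nom}
|\varphi(T,x,u^\circ(z,x))-\Phi_T(z)|\le C_1e^{-sT}|x-z|,\qquad\|u^\circ(z,x)\|_{(0,T)}\le C_2|x-z|,
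\end{equation}
with $C_2$ independent of $\G$.

\emph{Step 3: The protocol.} Let $t_m\coloneqq T_o+mT$. All inputs will vanish on $(t_m-T_o,t_m)$. Thus, at time $t_m$, agent $i$ obtains $x_j(t_m)$ for every $j\in N_i$ by applying $\mathcal O$. It also holds a reference state $z_i^m$, with $z_i^0\coloneqq x_i(t_0)$.

We describe one period, with $t_m$ as the time origin, $x_j=x_j(t_m)$ and $z_j=z_j^m$. Round $r\in\{1,\dots,k\}$ is the interval $((r-1)\theta,r\theta)$. The messages of agent $j$ are
\[
\mu_j^1\coloneqq z_j-x_j,\qquad\mu_j^r\coloneqq(z_l-z_j)_{l\in N_j^{r-1}}\quad(2\le r\le k).
\]
They are regarded as elements of $\ell_2$ through fixed linear isometric embeddings. Agent $j$ applies $u_j=u^\circ(z_j,x_j)+v_j$, where $v_j$ is the time shift of $\delta\mathfrak J\mu_j^r$ during round $r$ and vanishes on $(k\theta,T)$.

To see that these laws are causal, we argue by induction on $r$. At the start of round $r$, agent $i$ knows $z_l$ for $l\in N_i^{r-1}$. For each $j\in N_i$, it also knows the current state of $j$ and the nominal input of $j$ during that round. This is true for $r=1$, when the nominal inputs vanish. If it is true for $r$, then agent $i$ can form its own message. At the end of the round it recovers each $\mu_j^r$, $j\in N_i$, from $y_j$ by means of $\mathcal D$. It then knows the full input of $j$ and computes the new state of $j$. The first message reveals $z_j$, and hence all of $u^\circ(z_j,x_j)$. For $r\ge2$, message $r$ reveals $z_l$ for $l\in N_j^{r-1}$. This completes the induction.

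After round $k$, agent $i$ knows $z_l$ for all $l\in N_i^k$, so it can compute its component of
\begin{equation}\label{eq:update}
\bz^{m+1}\coloneqq\Phi_T(W\bz^m).
\end{equation}
All operations are Borel and defined for arbitrary received signals. We have therefore defined a protocol.

\emph{Step 4: Convergence.} Put $X_m\coloneqq|\bx(t_m)-\bz^m|$ and $Z_m\coloneqq|\Pi\bz^m|$. Compare \eqref{eq:update} with the image under $\Phi_T$ of the mean of $W\bz^m$. By \eqref{eq:choice},
\[
Z_{m+1}\le\Lambda(T)|\Pi W\bz^m|\le\tfrac12e^{-\alpha T}Z_m.
\]
Since $\sum_{j,l}|z_l-z_j|^2=2nZ_m^2$, the squared norms of all messages in the period add up to at most $X_m^2+2nkZ_m^2$. Hence \eqref{eq:delta} gives
\begin{equation}\label{eq:v}
M_T\|\mathbf v\|_{(0,T)}\le\tfrac14e^{-\alpha T}(X_m+Z_m).
\end{equation}
The difference $\bx(t_{m+1})-\bz^{m+1}$ is the sum of three terms: the effect of $\mathbf v$, the nominal tracking error, and $\Phi_T(\bz^m)-\Phi_T(W\bz^m)$. We bound the first by \eqref{eq:lip} and \eqref{eq:v}, the second by \eqref{eq:nom} and \eqref{eq:choice}, and the third using $I-W=(I-W)\Pi$. The result is
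\[
X_{m+1}\le\tfrac12e^{-\alpha T}X_m+C_3Z_m,\qquad C_3\coloneqq\tfrac14e^{-\alpha T}+(1+c_W)\Lambda(T).
\]
Therefore $V_m\coloneqq X_m+2C_3e^{\alpha T}Z_m$ satisfies
\begin{equation}\label{eq:V}
V_{m+1}\le e^{-\alpha T}V_m.
\end{equation}
On $[0,T_o]$ we have $\bu=0$ and $d(\bx(t),\Sy)\le M_{T_o}d(\bx(0),\Sy)$, and $X_0=0$. Thus $V_0$ is at most a constant times $d(\bx(0),\Sy)$. By \eqref{eq:nom} and \eqref{eq:v}, $\|\bu\|_{(t_m,t_{m+1})}$ is at most a constant times $V_m$. Finally, comparison with the free solution issued from the mean of $\bz^m$ gives
\[
d(\bx(t),\Sy)\le M_T\big(X_m+Z_m+\|\bu\|_{(t_m,t_{m+1})}\big)\qquad\forall t\in[t_m,t_{m+1}].
\]
None of the constants in Step 4 depends on $\G$, so \eqref{eq:sync} follows from \eqref{eq:V}.
\end{IEEEproof}

\subsection{Eigenratio and degree thresholds}
The following values of $\gamma$ are established in the Appendix.

\begin{proposition}\label{pr:gamma}
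(a) For $\kappa>1$, the family $\Fam_\kappa$ has unbounded diameter and $\gamma(\Fam_\kappa)=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.

(b) Let $\Fam$ be a family of connected undirected graphs of unbounded diameter in which $|N_i^k|\le b_k$ for all $i$ and $k$. Then $\gamma(\Fam)\le\limsup_{k\to\infty}\frac1{2k}\ln b_k$.

(c) Let $\Delta\ge3$ be an integer. Among families of arbitrarily large connected undirected graphs with at most $\Delta$ neighbors per node, the largest value of $\gamma$ is $\frac12\ln(\Delta-1)$.
\end{proposition}

Combining this with Theorem~\ref{thm:main} and $\sigma\ge-\omega$ gives the thresholds.

\begin{corollary}\label{co:thr}
Let Assumptions~\ref{as:wp} and~\ref{as:io} hold.
\begin{itemize}
\item[(a)] $\Fam_\kappa$ is uniformly synchronizable if and only if $\sigma>0$ and
\[
e^{\omega\tau}<\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
\item[(b)] For $\Delta\ge3$, there is a uniformly synchronizable family of arbitrarily large connected undirected graphs of degree at most $\Delta$ if and only if $\sigma>0$ and $\Delta>1+e^{2\omega\tau}$.
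\item[(c)] On the family of all rings, or of all grids of a fixed dimension, $\alpha^\star=-\omega$. No protocol improves on the rate of the uncoupled agents.
\end{itemize}
\end{corollary}

\begin{remark}
A single strongly connected graph has $\gamma=\infty$, since $\frac1n\one\one^\top\in\mathcal W_n(\G)$. By Proposition~\ref{pr:lower}, it can be synchronized at every rate below $\sigma$. The thresholds then appear in the overshoot. If the graph is undirected with diameter above $2k$, and $\omega$ is finite, Proposition~\ref{pr:upper}(a) and inequality \eqref{eq:ball} of the Appendix give
\[
C\ge\frac{e^{(\alpha+\omega)k\tau}}{3\sqrt{2b_k}},\qquad b_k\coloneqq\max_i|N_i^k|.
\]
For $\alpha\ge0$, the constant $C$ thus grows at least exponentially with $n$ on rings if $\omega>0$. It grows at least as a power of $n$ on graphs of degree at most $\Delta$ if $3\le\Delta<1+e^{2\omega\tau}$.
\end{remark}

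The protocol above uses the whole graph to choose $W$. Under the spectral information assumed in \cite{FCP}, this is unnecessary.

\begin{corollary}\label{co:rob}
Let Assumptions~\ref{as:wp} and~\ref{as:io} hold, let $\underline\lambda>0$, and let $0<\alpha<\alpha^\star(\Fam_\kappa)$. Consider the connected undirected graphs with $\lambda_2,\lambda_n\in[\underline\lambda,\kappa\underline\lambda]$. On this family, $\alpha$ is attained by a protocol in which agent $i$ knows only $\underline\lambda$, $\kappa$ and its own row of $L$.

Suppose also that $\mathcal O$, $\mathcal D$ and $\mathcal U$ can be chosen globally Lipschitz. If disturbances $\nu_i$ are added to the applied inputs and the broadcast outputs, then
\[
d(\bx(t),\Sy)\le Ce^{-\alpha t}d(\bx(0),\Sy)+C\sup_{t'\ge0}\|\boldsymbol\nu\|_{(t',t'+1)},
\]
with $C$ independent of the graph.
\end{corollary}
\begin{IEEEproof}
Take $W=p_k(L)$, with $p_k$ as in \eqref{eq:cheb} below and $k$ large enough for \eqref{eq:choice}. For $r\ge2$, use the messages $\mu_j^r\coloneqq(L^{r-1}\bz)_j$. After round $r$, agent $i$ knows $(L^r\bz)_i$, so after round $k$ it knows $(W\bz)_i$. Since $|L^{r-1}\bz^m|\le(\kappa\underline\lambda)^{r-1}Z_m$ for $r\ge2$, inequality \eqref{eq:v} holds with a $\delta$ independent of the graph. The rest of Step 4 is unchanged.

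In the Lipschitz case, all receivers of $y_j$ form the same estimates about agent $j$. One period therefore consists of a number of operations that depends only on $k$. Each is either a multiplication by $L$ or a fixed Lipschitz map applied agent by agent. Compare the disturbed period with the undisturbed one started from the same pair $(\bx(t_m),\bz^m)$. The states and the new references differ by at most a constant times $\|\boldsymbol\nu\|_{(t_m-T_o,t_{m+1})}$, uniformly in the graph. The initialization on $(0,T_o)$ is perturbed in the same way. As $V_m$ is a Lipschitz function of $(\bx(t_m),\bz^m)$, inequality \eqref{eq:V} holds up to an additive term of that size. Summing the geometric series proves the estimate.
\end{IEEEproof}

\section{Application to Hyperbolic Systems with Lipschitz Nonlinearities}\label{sec:hyp}
Consider the agents of \cite[Sec.~IV]{FCP}, on $\X=\Lt((0,1);\R^p)$:
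\begin{equation}\label{eq:hyp}
\partial_tx+S\partial_\chi x+Eh(Qx)=0,\qquad x(t,0)=Hx(t,1)+Bu(t),\qquad y(t)=x(t,1).
\end{equation}
Here $S=\operatorname{diag}(s_1,\dots,s_p)$ with $s_1\ge\dots\ge s_p>0$, the matrices $E,Q,H,B$ are constant, and $h$ is globally Lipschitz. Solutions are understood in the $\Lt$ sense, along characteristics. They exist globally by the usual contraction argument; see \cite{BC} for the underlying linear theory. We say that \emph{the fastest characteristic is actuated} if row $j$ of $B$ is nonzero for some $j$ with $s_j=s_1$.

\begin{theorem}\label{thm:hyp}
System \eqref{eq:hyp} satisfies Assumptions~\ref{as:wp}, \ref{as:io}(i) and~\ref{as:io}(ii) with $\tau=1/s_1$ and $T_o=1/s_p$. If the fastest characteristic is actuated, it also satisfies Assumption~\ref{as:io}(iii), and $\mathcal O$ and $\mathcal D$ can be chosen globally Lipschitz. In that case, for every family $\Fam$ of unbounded diameter,
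\[
\alpha^\star(\Fam)=\min\{\sigma,\ s_1\gamma(\Fam)-\omega\}.
\]
If $B$ has full row rank, then moreover $\sigma=\infty$, and $\mathcal U$ can be chosen globally Lipschitz.
\end{theorem}
\begin{IEEEproof}
Let $\ell$ be a Lipschitz constant of $x\mapsto Eh(Qx)$. The difference $w$ of two solutions satisfies $\partial_tw+S\partial_\chi w=\varrho$ with $|\varrho|\le\ell|w|$ almost everywhere. Hence
\begin{equation}\label{eq:energy}
\partial_t|w|^2+\partial_\chi(w^\top Sw)\le2\ell|w|^2.
\end{equation}

\emph{Step 1: Dead time and Lipschitz dependence.} Integrate \eqref{eq:energy} over $\{\chi>s_1t\}$. No energy enters through the line $\chi=s_1t$, because $S\preceq s_1I$. For $t\le\tau$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:ahead}
\int_{s_1t}^1|w(t,\chi)|^2d\chi+s_p\|w(\cdot,1)\|^2_{(0,t)}\le e^{2\ell t}\int_0^1|w(0,\chi)|^2d\chi.
\end{equation}
This proves Assumption~\ref{as:io}(ii). It also bounds $w(\cdot,0)$ on $(0,\tau)$, through the boundary condition. Integrating \eqref{eq:energy} over the whole interval $(0,1)$ then gives \eqref{eq:lip} for $T=\tau$, and iteration gives it for all $T$.

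\emph{Step 2: Observability.} Integrate \eqref{eq:energy} over $\{\chi<s_pt\}$ and use $S\succeq s_pI$ to get
\begin{equation}\label{eq:behind}
\int_0^1|w(T_o,\chi)|^2d\chi\le s_1e^{2\ell T_o}\|w(\cdot,0)\|^2_{(0,T_o)}.
\end{equation}
For zero inputs, $w(\cdot,0)=Hw(\cdot,1)$. Thus $\Phi_{T_o}(a)$ is a Lipschitz function of $\psi(a,0)|_{(0,T_o)}$. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space to a Hilbert space has a global Lipschitz extension. This gives $\mathcal O$.

\emph{Step 3: Short pulses can be recovered.} Write $w=(w_{\rm f},w_{\rm s})$, where $w_{\rm f}$ collects the components of speed $s_1$ and $w_{\rm s}$ the slower ones, if any. Choose $u_*\in\R^{n_u}$ with $|(Bu_*)_{\rm f}|=1$. Let $\theta>\tau$ and $0<\varepsilon<\min\{\tau,\theta-\tau\}$. Consider two solutions with the same initial state whose inputs differ by $u_*v$, where $v$ is a scalar signal supported in $(0,\varepsilon)$. Below, $c$ denotes constants independent of $\varepsilon$ and of the two solutions.

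By \eqref{eq:ahead}, $w=0$ on $\{\chi>s_1t\}$ and $w(\cdot,1)=0$ on $(0,\tau)$. Hence $w(\cdot,0)=Bu_*v$ on $(0,\varepsilon)$. Follow the pulse by setting $\hat w(r,\chi)\coloneqq w(r+\tau\chi,\chi)$ on $\Omega\coloneqq(0,\varepsilon)\times(0,1)$. Then
\[
(I-\tau S)\partial_r\hat w+S\partial_\chi\hat w=\hat\varrho,\qquad|\hat\varrho|\le\ell|\hat w|,
\]
and \eqref{eq:lip} with $T=2\tau$ gives $\|\hat w\|_{\Lt(\Omega)}\le c\|v\|_{(0,\varepsilon)}$.

A slow component has $1-\tau s_j>0$. Its characteristics cross $\{r=0\}$ transversally, coming from the region where $w=0$, so its trace there vanishes. Multiply its equation by $\hat w_j$ and integrate over $(0,r)\times(0,1)$. Summing over the slow components yields
\[
\int_0^1|\hat w_{\rm s}(r,\chi)|^2d\chi\le c\big(\|\hat w(\cdot,0)\|^2_{(0,\varepsilon)}+\|\hat w\|^2_{\Lt(\Omega)}\big)\le c\|v\|^2_{(0,\varepsilon)}.
\]
Integration in $r$ gives $\|\hat w_{\rm s}\|_{\Lt(\Omega)}\le c\sqrt\varepsilon\,\|v\|_{(0,\varepsilon)}$.

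The fast components solve $\partial_\chi\hat w_{\rm f}=\tau\hat\varrho_{\rm f}$. Gr\"onwall's inequality, applied backwards from $\chi=1$, gives
\[
\|v\|_{(0,\varepsilon)}=\|\hat w_{\rm f}(\cdot,0)\|_{(0,\varepsilon)}\le e^{\ell\tau}\big(\|\hat w_{\rm f}(\cdot,1)\|_{(0,\varepsilon)}+\ell\tau\|\hat w_{\rm s}\|_{\Lt(\Omega)}\big).
\]
For $\varepsilon$ small enough, the last term is absorbed by the left side, and
\begin{equation}\label{eq:chan}
\|v\|_{(0,\varepsilon)}\le2e^{\ell\tau}\|w(\cdot,1)\|_{(\tau,\tau+\varepsilon)}.
\end{equation}
Let $\iota\colon\ell_2\to\Lt((0,\varepsilon);\R)$ be a linear isometry and put $\mathfrak J\mu\coloneqq u_*\iota\mu$, extended by zero. Then \eqref{eq:chan} proves Assumption~\ref{as:io}(iii). Together with \eqref{eq:lip}, it shows that $\mu$ is a Lipschitz function of $(a,u,\psi(a,u+\mathfrak J\mu)|_{(0,\theta)})$. Kirszbraun's theorem gives $\mathcal D$, and Theorem~\ref{thm:main} gives the formula.

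\emph{Step 4: Full actuation.} Let $B^\dagger$ be a right inverse of $B$. Given $a,b$, put $\tilde y\coloneqq\psi(a,0)$ and apply $u=B^\dagger H(\tilde y-y)$ to the agent starting at $b$. Its inflow is then $H\tilde y$, as for the free solution from $a$. By \eqref{eq:behind}, the two solutions agree and $u=0$ after time $T_o$. Both solve the version of \eqref{eq:hyp} with boundary matrices $(0,I)$ and input $H\tilde y$. Applying \eqref{eq:lip} to that system shows that \eqref{eq:track} holds for every $s$, and that $u$ is a Lipschitz function of $(a,b)$.
\end{IEEEproof}

\begin{remark}
If the fastest characteristic is not actuated, Proposition~\ref{pr:upper} still gives $\alpha^\star\le\min\{\sigma,s_1\gamma-\omega\}$ on families of unbounded diameter. We do not claim equality in that case.
\end{remark}

\begin{remark}
Let $S=I$ and $h=0$, and let $(H,B)$ be a controllable single-input pair. Then $\tau=1$, $\sigma=\infty$, and $e^\omega$ is the spectral radius of $H$. Under a static gain, the network is a continuum of copies of the discrete-time network of \cite{YX}, so the \emph{product} of the unstable eigenvalues of $H$ limits the eigenratio. In Corollary~\ref{co:thr}, only the \emph{largest} one matters. The reason is \eqref{eq:chan}: one actuated characteristic carries an entire state in an arbitrarily short pulse, so the unstable modes do not compete for the input.
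\end{remark}

\section{Example}\label{sec:ex}
The agents in \cite[Sec.~V]{FCP} are given by \eqref{eq:hyp} with $h=\tanh$ and
\[
S=\begin{bmatrix}2&0\\0&\sqrt2\end{bmatrix},\quad
E=\begin{bmatrix}-0.1\\0\end{bmatrix},\quad
Q=\begin{bmatrix}1&0\end{bmatrix},\quad
H=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
B=\begin{bmatrix}2\\0\end{bmatrix}.
\]
The fastest characteristic is actuated, and $\tau=1/2$. Without control, each value travels around a loop of duration $T_c=1/2+1/\sqrt2$. It spends time $1/2$ in the first channel, where it obeys $\dot\xi=0.1\tanh\xi$. Thus $\Phi_{mT_c}$ acts pointwise through scalar maps whose slopes have modulus at most $e^{0.05m}$, with equality at the origin. Hence
\[
\omega=0.05/T_c=0.1(\sqrt2-1).
\]
Let $\tilde y$ be the output of a free solution, and let superscripts denote components. The input $u=(\tilde y^{(2)}-y^{(2)})/2$ reproduces the inflow of that solution in the first channel, so the two states agree after time $T_c$. As in Step 4 above, $\sigma=\infty$ and $\mathcal U$ is Lipschitz.

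By Corollary~\ref{co:thr}, $\Fam_\kappa$ is uniformly synchronizable if and only if
\[
\kappa<\coth^2(\omega\tau/2)\approx9326.
\]
Below this value, the disturbance estimate of Corollary~\ref{co:rob} applies. The best rate on arbitrarily large undirected graphs of degree three is $\ln2-\omega\approx0.652$, and rings are not uniformly synchronizable.

For comparison, consider the conditions of \cite[Prop.~3]{FCP} on a static gain $K=[K_1\ K_2]$, with Lyapunov weight $e^{-\mu\chi}$. Taking determinants in their boundary inequality gives $|1+2\lambda K_2|\le e^{-\mu}$ for $\lambda\in\{\lambda_2,\lambda_n\}$. Testing their in-domain inequality on the vector $(1,0,1)$ gives $\mu>0.1$. Those conditions therefore require $\lambda_n/\lambda_2<\coth(0.05)\approx20$.

\section{Conclusion}
For globally Lipschitz, observable agents with a sharp dead time, the optimal size-independent synchronization rate has been determined on every graph family of unbounded diameter. The agents and the network enter the answer separately, and exact eigenratio and degree thresholds follow. The protocols that approach the optimum use a common clock, an exact model, the individual outputs of the agent and its neighbors, and short pulses. The best rate under a bandwidth constraint, and the exact rate for hyperbolic agents whose fastest characteristic is not actuated, are left open.

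\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:lin}]
Let $\mathcal C$ be the compact convex set of symmetric matrices $\Sigma\succeq0$ with $\Sigma\one=0$ and $\tr\Sigma=1$. Put $J(W,\Sigma)\coloneqq\tr(AW\Sigma W^\top A^\top)$. We first show that
\begin{equation}\label{eq:each}
\inf_{W\in\mathcal W_k(\G)}J(W,\Sigma)\le\beta^{-2}\qquad\forall\Sigma\in\mathcal C.
\end{equation}

Suppose that $\Sigma$ is positive definite on $\one^\perp$. Let $\zeta\sim\mathcal N(0,1)$ and $\eta\sim\mathcal N(0,\Sigma)$ be independent. For $R\ge1$, put $\xi\coloneqq R\zeta\one+\eta$, so that $\bar\xi=R\zeta$ and $\Pi\xi=\eta$. Apply \eqref{eq:linhyp} at $\xi/R^2$ and multiply by $R^2$:
\begin{equation}\label{eq:gauss}
\mathbb E\,\big|A\big(R^2g(\xi/R^2)-R^2g_0(\zeta/R)\one\big)\big|^2\le\mathbb E|\eta|^2=1.
\end{equation}
All variables here are square integrable, since $g_0$ is Lipschitz and $A$ is injective.

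Let $P$ be the orthogonal projection, in the space of square integrable random variables, onto the span of $\xi_1,\dots,\xi_n$. An element of this span that is orthogonal to all $\xi_j$, $j\in N_i^k$, is a centered Gaussian variable independent of them. It is therefore orthogonal to $g_i(\xi/R^2)$. Consequently
\[
P\big(R^2g_i(\xi/R^2)\big)=(W_R\xi)_i
\]
for a matrix $W_R$ with $(W_R)_{ij}=0$ whenever $j\notin N_i^k$. Since $\zeta$ lies in the span, the same argument gives
\[
P\big(R^2g_0(\zeta/R)\big)=\beta_RR\zeta,\qquad\beta_R\coloneqq\mathbb E[\zeta Rg_0(\zeta/R)].
\]
By dominated convergence, $\beta_R\to\beta$ as $R\to\infty$. Applied componentwise, $P$ commutes with $A$ and does not increase the mean square. Hence \eqref{eq:gauss} implies
\[
R^2|A(W_R\one-\beta_R\one)|^2+J(W_R,\Sigma)\le1.
\]
The first term forces $W_R\one\to\beta\one$, and the second bounds $W_R\Pi$. So $W_R/\beta$ has a limit point $W\in\mathcal W_k(\G)$, and $J(W,\Sigma)\le\beta^{-2}$.

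For a general $\Sigma\in\mathcal C$, apply this to a normalized multiple of $\Sigma+\epsilon\Pi$. As $J(W,\Sigma)\le J(W,\Sigma+\epsilon\Pi)$, the infimum in \eqref{eq:each} is at most $(1+\epsilon(n-1))\beta^{-2}$. Letting $\epsilon\to0$ proves \eqref{eq:each}.

The function $J$ is continuous, convex in $W$ and linear in $\Sigma$. Both sets are convex and $\mathcal C$ is compact. The minimax theorem \cite{Sion} therefore gives
\[
\inf_W\|AW\Pi\|^2=\inf_W\max_\Sigma J(W,\Sigma)=\sup_\Sigma\inf_WJ(W,\Sigma)\le\beta^{-2}.
\]
The infimum on the left is attained, because $\|AW\Pi\|$ is coercive on the closed set $\mathcal W_k(\G)$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Proposition~\ref{pr:gamma}]
(a) Put $\gamma_\kappa\coloneqq\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, and let the nonzero eigenvalues of $L$ lie in $[\underline\lambda,\kappa\underline\lambda]$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define
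\begin{equation}\label{eq:cheb}
p_k(\lambda)\coloneqq\mathsf T_k\Big(\frac{\kappa+1-2\lambda/\underline\lambda}{\kappa-1}\Big)\Big/\,\mathsf T_k\Big(\frac{\kappa+1}{\kappa-1}\Big).
\end{equation}
The denominator equals $\cosh(k\gamma_\kappa)$. Hence $W=p_k(L)\in\mathcal W_k(\G)$ satisfies $\|W\|=1$ and $\|\Pi W\|\le2e^{-k\gamma_\kappa}$. This gives $\gamma(\Fam_\kappa)\ge\gamma_\kappa$.

For the converse we use a weighted version of two trees joined at their leaves. Fix $k\ge1$ and a rational $q\ge e^{2\gamma_\kappa}$. Take disjoint layers $\mathcal V_j$, $|j|\le k+1$, with $|\mathcal V_0|=2N$ and $|\mathcal V_j|=Nq^{-|j|}$ for $j\ne0$, where $N$ makes all these numbers integers. For $j\ne0$ and $j'\coloneqq j-\operatorname{sign}j$, join every node of $\mathcal V_j$ to every node of $\mathcal V_{j'}$ with weight $q/|\mathcal V_{j'}|$. Also join any two nodes of $\mathcal V_0$ with weight $q/|\mathcal V_0|$. This graph is connected and has diameter $2k+2$.

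A node outside $\mathcal V_0$ has total weight $q$ towards the next inner layer, and total weight $1$ towards the next outer layer if there is one. A node of $\mathcal V_0$ has total weight $1/2$ towards each of $\mathcal V_{\pm1}$. We claim that all nonzero Laplacian eigenvalues lie in $I_q\coloneqq[q+1-2\sqrt q,\ q+1+2\sqrt q]$. The space $\R^n$ splits into invariant subspaces of three kinds.
\begin{itemize}
\item Vectors of zero sum supported on one layer. They are eigenvectors, with eigenvalue $q$ for the two outermost layers and $q+1$ for the others.
\item Vectors with a constant value $\xi_j$ on each layer and $\xi_{-j}=-\xi_j$. In the coordinates $\xi_1,\dots,\xi_{k+1}$, the Laplacian is tridiagonal with diagonal $(q+1,\dots,q+1,q)$, subdiagonal $-q$ and superdiagonal $-1$.
\item Vectors with a constant value $\xi_j$ on each layer and $\xi_{-j}=\xi_j$. Put $\eta_j\coloneqq\xi_j-\xi_{j-1}$ for $1\le j\le k+1$, and $\eta_0=\eta_{k+2}\coloneqq0$. Then $(L\xi)_j=q\eta_j-\eta_{j+1}$ for $0\le j\le k+1$. Modulo constant vectors, $L$ thus acts on $\eta$ as the tridiagonal matrix with diagonal $q+1$, subdiagonal $-q$ and superdiagonal $-1$.
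\end{itemize}
Both tridiagonal matrices are similar to symmetric ones with off-diagonal entries $-\sqrt q$. Since $q>1$, Gershgorin's theorem proves the claim. The eigenratio is thus at most $\big(\frac{\sqrt q+1}{\sqrt q-1}\big)^2\le\kappa$. The graph belongs to $\Fam_\kappa$, which therefore has unbounded diameter.

Let $\xi$ equal $\operatorname{sign}j$ on $\mathcal V_j$, so that $|\xi|^2\le2N/(q-1)$. For $i\in\mathcal V_{\pm(k+1)}$, this vector is constant on $N_i^k$. Every $W\in\mathcal W_k(\G)$ hence gives $(W\xi)_i=\pm1$ on these two layers. It follows that $|\Pi W\xi|^2\ge2Nq^{-k-1}$, and
\[
\|\Pi W\|^2\ge(1-1/q)\,q^{-k}.
\]
This holds for every $k$, so \eqref{eq:pow} yields $\gamma(\Fam_\kappa)\le\frac12\ln q$. Let $q$ decrease to $e^{2\gamma_\kappa}$.

(b) Take a graph with nodes $i,j$ at distance above $2k$, and let $\xi$ be the indicator vector of $N_i^k$. For $W\in\mathcal W_k(\G)$ we have $(W\xi)_i=1$ and $(W\xi)_j=0$. Thus $|\Pi W\xi|^2\ge1/2$, and
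\begin{equation}\label{eq:ball}
\|\Pi W\|^2\ge\frac1{2b_k}.
\end{equation}
The claim follows from \eqref{eq:pow}.

(c) In such a family we may take $b_k=3(\Delta-1)^k$. The diameter is therefore unbounded, and (b) gives $\gamma\le\frac12\ln(\Delta-1)$.

Friedman's theorem \cite{Fri} provides, for every $\epsilon>0$, arbitrarily large connected $\Delta$-regular graphs whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{\Delta-1}+\epsilon$. Choose a sequence of them with sizes tending to infinity and $\epsilon\to0$. Their eigenratios have upper limit at most
\[
\kappa_0\coloneqq\Big(\frac{\sqrt{\Delta-1}+1}{\sqrt{\Delta-1}-1}\Big)^2.
\]
Removing finitely many connected graphs from a family does not change $\gamma$. This follows from \eqref{eq:pow}, because $\frac1n\one\one^\top\in\mathcal W_k(\G)$ on those graphs for large $k$. By (a), the sequence has $\gamma\ge\gamma_\kappa$ for every $\kappa>\kappa_0$. Hence $\gamma\ge\gamma_{\kappa_0}=\frac12\ln(\Delta-1)$.
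\end{IEEEproof}
\end{document}
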